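# THE CONSTANT TERM OF A GENERALIZED ADDITIVE MODEL AND THE DIMENSIONALITY REDUCTION PRINCIPLE

Claude

*Autonomous unpublished manuscript*

Let $f^*$ be the best additive approximation, in expected log-likelihood, to a response function $f$ of $J$ predictors, and let its components have smoothness $p$. The optimal rate for estimating the constant term of $f^*$ is determined. For $p\ge 1/2$ it is always $n^{-1/2}$. For $p<1/2$, up to factors $\exp(O(\sqrt{\log n}))$, it is $n^{-1/2}$ for the normal family, $n^{-\min(2p,1/2)}$ for any other family when $f$ is additive (in particular when $J=1$) or the family is gamma, and $n^{-p}$ in all remaining cases. Thus the dimensionality reduction principle holds for the constant term if and only if $p\ge1/2$ or the family is normal or gamma. When the predictors are known to be uniform on the cube, the logit and probit links can have different optimal rates.

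## 1. Introduction.

Stone (1986) studied the additive function
$$f^*(x)=f_0^*+\sum_1^J f_j^*(x_j),\qquad Ef_j^*(X_j)=0,$$
that maximizes the expected log-likelihood in an exponential response model. The true response function $f$ need not be additive, and the density of the predictors need only be bounded away from zero and infinity. For components of smoothness $p>1/2$, he estimated $f^*$, its components and its constant term at the rate $n^{-p/(2p+1)}$, whatever the value of $J$. This is an instance of his *dimensionality reduction principle*, which says that the optimal rate should not depend on $J$. He noted that his rates are optimal, with one possible exception: the constant term
$$\theta=f_0^*=Ef^*(X).$$

Does the principle hold for the constant term? In logistic regression $\theta$ is the average fitted log odds, and it looks like the easiest part of $f^*$ to estimate. Nevertheless the principle can fail for $\theta$ while holding for $f^*$. The failure occurs exactly when $p<1/2$ and the family is neither normal nor gamma. It is caused by the possibility that $f\ne f^*$.

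The reason is roughly as follows. To first order, $\theta$ responds to a change in the distribution through a certain additive weight function $h$. When $J=1$, $h$ is the reciprocal of the Fisher information at $f$, so it is as smooth as $f$, and an approximation with $N$ knots causes a bias of order $N^{-2p}$. When $J\ge2$, $h$ solves a projection problem involving the design density and the nonadditive part of $f$. It need not be smooth at all, and the bias is of order $N^{-p}$. It will be shown that no estimate avoids this loss, except in two families for which $h$ is always constant.

## 2. Statement of results.

Let $e^{b_1(\eta)y+b_2(\eta)}\nu(dy)$, $\eta\in\mathbb R$, be a nondegenerate exponential family, where $b_1$ is infinitely differentiable and $b_1'>0$. Its mean is $b_3=-b_2'/b_1'$ and its variance is $b_3'/b_1'$. As in Stone (1986), it is assumed that $\nu$ is carried by an interval $S$ such that
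$$b_1''(\eta)y+b_2''(\eta)<0\qquad\text{for }\eta\in\mathbb R,\ y\in S.\tag{1}$$
Set
$$\psi(\eta,y)=b_1'(\eta)(y-b_3(\eta)),\qquad I=b_1'b_3',\qquad \kappa=b_1''/b_1'.$$
Thus $\psi$ is the score, $I$ is the Fisher information, and $\kappa=0$ for a canonical link. With primes denoting derivatives in $\eta$, the left side of (1) is
$$\psi'=\kappa\psi-I.\tag{2}$$

Call the family *normal* if $I$ is constant and $\kappa=0$, and *gamma* if $I$ is constant and $\kappa$ is a nonzero constant. In the first case $b_3$ is affine and the variance is constant. In the second, $b_3-B$ is a multiple of $e^{-\kappa\eta}$ for some constant $B$, and the variance is $\kappa^2(b_3-B)^2/I$. The variance function determines the family [Morris (1982)]. So, up to affine changes of $y$ and $\eta$, these are the normal family with identity link and the gamma family with logarithmic link.

If $b_3$ is affine, then $S=\mathbb R$, so (1) forces $b_1''=0$ and the family is normal.

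EXAMPLE 1 (Logit). Here $\kappa=0$ and $I=e^\eta/(1+e^\eta)^2$.

EXAMPLE 2 (Poisson). Here $\kappa=0$ and $I=e^\eta$.

EXAMPLE 3 (Probit). Here $b_1'=\Phi'/(\Phi(1-\Phi))$ is even and nonconstant, so $\kappa$ is nonconstant.

Let $X$ range over $C=[0,1]^J$. Fix $M>1$ and $p=q+\alpha$, where $q\ge0$ is an integer and $0<\alpha\le1$.

CONDITION 1. $X$ has a density $g$ with $M^{-1}\le g\le M$ on $C$.

CONDITION 2. $Y\in S$ and $E(e^{|Y|/M}\mid X)\le M$.

CONDITION 3. $\mu(x)=E(Y\mid X=x)$ equals $b_3(f(x))$, where $|f|\le M$.

By Theorem 1 of Stone (1986), $\Lambda(a)=E[b_1(a(X))Y+b_2(a(X))]$ has an essentially unique maximizer $f^*$ among integrable additive functions. It is bounded, and it equals $f$ if $f$ is additive.

Let $\mathscr H$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,q$ are bounded by $M$ and whose $q$th derivative is Hölder with exponent $\alpha$ and constant $M$. Let $\mathscr F$ consist of the sums $\sum_1^Ja_j(x_j)$ with $a_j\in\mathscr H$.

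CONDITION 4. $f^*\in\mathscr F$.

These are Stone's conditions with the constants made uniform, except that every $p>0$ is allowed. Let $\mathscr P_J$ be the class of distributions satisfying them. Let $\mathscr P_J^{\rm add}$ be the subclass in which $f$ is additive, so that $\mathscr P_1^{\rm add}=\mathscr P_1$. Let $\mathscr P_J^{\rm unif}$ be the subclass in which $g=1$.

For a class $\mathscr P$ set
$$R_n(\mathscr P)=\inf_{\hat\theta}\sup_{\mathscr P}E|\hat\theta-\theta|,$$
the infimum being over all estimates based on a random sample of size $n$. Write $a_n\sim b_n$ if $a_n/b_n$ is bounded away from zero and infinity. Say that $\mathscr P$ has *exponent* $1/2$ if $R_n(\mathscr P)\sim n^{-1/2}$. Say that it has *exponent* $s<1/2$ if, for some positive constants $c,K$ and all large $n$,
$$n^{-s}e^{-K\sqrt{\log n}}\le R_n(\mathscr P)\le n^{-s}e^{-c\sqrt{\log n}}.$$
In the next two theorems $M$ is assumed to be sufficiently large in terms of the family, $J$ and $p$. This is needed only for the lower bounds.

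**THEOREM 1.** (i) *If the family is normal, then $\mathscr P_J$ and $\mathscr P_J^{\rm add}$ have exponent $1/2$ for every $J\geq 1$.*

(ii) *If the family is not normal, then $\mathscr P_J^{\rm add}$ has exponent $\min(2p,1/2)$ for every $J\ge1$. If the family is gamma, so does $\mathscr P_J$.*

(iii) *If the family is neither normal nor gamma, then $\mathscr P_J$ has exponent $\min(p,1/2)$ for every $J\ge2$.*

Thus, in logistic or Poisson regression, a second predictor has the same effect as halving the smoothness, and further predictors do not change the exponent. Very little misspecification is required. When $I$ is nonconstant, the distributions used to prove (iii) have uniform marginals for each $X_j$, and $f$ itself is Hölder of order $p$ and uniformly within $o(n^{-p})$ of an additive function.

Whether it helps to know the design depends on the link.

**THEOREM 2.** (i) *If $\kappa=0$ and $p\ge1/4$, then $\mathscr P_J^{\rm unif}$ has exponent $1/2$ for every $J\ge1$.*

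(ii) *If $\kappa$ is nonconstant, then $\mathscr P_J^{\rm unif}$ has exponent $\min(p,1/2)$ for every $J\ge2$.*

For example, take a binary response, two independent uniform predictors and $p=1/4$. The optimal rate is $n^{-1/2}$ for the logit link and $n^{-1/4+o(1)}$ for the probit link.

In the range of $p$ considered by Stone there is also a normal limit. Let $h$ be the additive function such that
$$-E[\psi'(f^*(X),Y)h(X)a(X)]=Ea(X)\tag{3}$$
for all square integrable additive $a$. By Lemma 1 below, $h$ exists and is bounded.

**THEOREM 3.** *Let $p>1/2$. There is an estimate $\hat\theta$ such that, for every distribution in $\mathscr P_J$,*
$$\hat\theta=\frac1n\sum_1^n\big[f^*(X_i)+h(X_i)\psi(f^*(X_i),Y_i)\big]+o_{\rm pr}(n^{-1/2}).$$
*The summands have mean $\theta$ and finite variance, so $n^{1/2}(\hat\theta-\theta)$ is asymptotically normal.*

The estimates constructed below depend on $p$ and $M$. The best constants multiplying $\sqrt{\log n}$ are not determined here.

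Root-$n$ estimation of the constant is known for correctly specified generalized additive models under stronger regularity conditions; see Liu, Yang and Härdle (2013). Influence functions like that in Theorem 3 are given by the general theories of Newey (1994) and van der Laan et al. (2025). The usual first order estimates require a rate of approximation to $h$, which Conditions 1–4 do not supply. For regression functionals, Gu et al. (2026) dispense with this requirement and obtain the approximation error plus the squared stochastic error. With $N$ knots that amounts to $N^{-p}+N/n$, which reaches $n^{-1/2}$ only for $p\ge1$.

The threshold $1/4$ is classical for integral functionals [Bickel and Ritov (1988), Birgé and Massart (1995)]. For doubly robust functionals with a scalar covariate, Robins et al. (2008, 2009) showed that the root-$n$ threshold is reached when the smoothnesses of two nuisance functions sum to $1/2$. Liu et al. (2017) attained it without smoothness of the design. For the slower rates caused by rough designs, see Park (2026) on the expected conditional covariance, and Aronow and Lopatto (2026), whose lower bound for a variance uses moment matching and contains a factor $e^{-K\sqrt{\log n}}$.

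The case $J=1$ of Theorem 1 is a close relative of these results. It is proved here as the benchmark, and no novelty is claimed for it. The contribution is the determination of the rates for $J\ge2$, where $f^*$ is defined only implicitly, and the resulting classification of families.

Several ideas in the proofs are borrowed. The second stage of Lemma 2 follows Horowitz and Mammen (2004). The recursion in Lemma 3 is a stochastic gradient method on growing spaces [compare Zhang and Simon (2022)], run until the dimension reaches or exceeds the order of the sample size. Its mean plays the role of the Neumann series in Robins et al. (2008). Independent copies are used in quadratic terms as in Newey and Robins (2018). The use of priors with matching moments follows Lepski, Nemirovski and Spokoiny (1999).

## 3. Proof of the upper bounds in Theorems 1 and 2.

From now on $c$ and $K$ denote positive constants that may change from line to line but do not depend on $n$ or on the distribution. The classes with $p>1$ are contained in those with $p=1$, so assume that $p\le1$. A fixed number of independent samples of size $n$ will be used, which affects only the constants. Set $\gamma=1/(2p+1)$ and $r=p\gamma$.

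Integrals, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ refer to Lebesgue measure on $C$. Let $\mathscr A$ be the space of additive functions in $L^2$, and let $A_j$ integrate out all variables except $x_j$. The orthogonal projection onto $\mathscr A$ is
$$\Pi a=\sum_1^JA_ja-(J-1)\int a.$$
If $a\in\mathscr A$, then $a-A_ja$ does not depend on $x_j$ and has norm at most $\|a\|$. By concavity, $f^*$ is characterized among bounded additive functions by
$$\Pi\big(g\psi(f^*,\mu)\big)=0.\tag{4}$$

Divide $[0,1]$ into $N$ equal bins. Let $\mathscr A_N$ consist of the additive functions whose components are constant on bins. The projection $\Pi_N$ onto $\mathscr A_N$ has kernel
$$\Pi_N(x,x')=N\,\#\{j:x_j\text{ and }x_j'\text{ lie in the same bin}\}-(J-1),$$
and $\|\Pi_N(x,\cdot)\|^2\le JN$.

**LEMMA 1.** *Let $\omega$ be a function on $C$ with $0<\omega_0\le\omega\le\omega_1$. For $\varphi\in L^2$ there is a unique $a=G_\omega\varphi\in\mathscr A$ such that $\Pi(\omega a)=\Pi\varphi$. It maximizes $2\langle\varphi,a\rangle-\int\omega a^2$ over $\mathscr A$. Moreover $\|a\|\le\|\varphi\|/\omega_0$ and $\|a\|_\infty\le K\|\varphi\|_\infty$, where $K$ depends only on $J,\omega_0,\omega_1$.*

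PROOF. All but the last assertion follow from the Riesz representation theorem. Since
$$(A_j\omega)(A_ja)=A_j\varphi-A_j\big(\omega(a-A_ja)\big),$$
we have $|A_ja|\le(\|\varphi\|_\infty+\omega_1\|a\|)/\omega_0$. Now use $a=\Pi a$. ∎

Let $N_0\sim n^\gamma$ be an integer. The next result shows, in particular, that Stone's rate for $f^*$ itself is attainable for all $p>0$.

**LEMMA 2.** *There is an estimate $\tilde f\in\mathscr A_{N_0}$ with $\|\tilde f\|_\infty\le K$ and $\sup_xE|\tilde f(x)-f^*(x)|^4\le Kn^{-4r}$.*

PROOF. The class $\mathscr F$ contains an $n^{-r}$-net, in the supremum norm, with at most $\exp(Kn^{r/p})=\exp(Kn^\gamma)$ elements [Kolmogorov and Tikhomirov (1959)]. Let $\dot f$ maximize the log-likelihood of a first sample over the net, and let $a^\circ$ be an element of the net within $n^{-r}$ of $f^*$.

By (1), (4) and Taylor's theorem, $\Lambda(f^*)-\Lambda(a)$ lies between two positive multiples of $\|a-f^*\|^2$ for $a\in\mathscr F$. Suppose that $d=\|a-f^*\|\ge Kn^{-r}$ with $K$ large. The log-likelihood ratio of $a$ to $a^\circ$ for one observation then has mean at most $-cd^2$. It is bounded in absolute value by $K|a-a^\circ|(X)(1+|Y|)$, so its $m$th absolute moment is at most $m!K^md^2$ for $m\ge2$. By Bernstein's inequality, $\Pr(\dot f=a)\le e^{-cnd^2}$. Since $1-2r=\gamma$,
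$$\Pr(\|\dot f-f^*\|\ge\lambda n^{-r})\le\exp\big((K-c\lambda^2)n^\gamma\big)$$
for large $\lambda$. Hence $E\|\dot f-f^*\|^4\le Kn^{-4r}$.

Condition on $\dot f$ and take a second sample. Fix $j$ and one of the $N_0$ bins, say $B$. Let $\hat\alpha$ maximize, over $|\alpha|\le JM$, the log-likelihood of $\alpha+\dot f-A_j\dot f$ for the observations with $X_{ij}\in B$. Set
$$U(\alpha)=\frac{N_0}n\sum_{X_{ij}\in B}\psi\big(\alpha+(\dot f-A_j\dot f)(X_i),Y_i\big),$$
which is nonincreasing in $\alpha$. Let $\alpha^\circ$ be the value of $A_jf^*$ at a point of $B$, and now set $d=N_0^{-p}+\|\dot f-f^*\|$. By (4), $|EU(\alpha^\circ)|\le Kd$. Also $EU'(\alpha)\le-c$ for $|\alpha|\le JM$.

If $\hat\alpha>\alpha^\circ+\lambda$, then $\alpha^\circ+\lambda<JM$ and $U(\alpha^\circ+\lambda)\ge0$. For $\lambda\ge Kd$ with $K$ large, the mean of $U(\alpha^\circ+\lambda)$ is at most $-c\lambda$, so Bernstein's inequality bounds the probability of this event by $\exp(-c\lambda^2n/N_0)$. The other tail is treated in the same way. Hence, unconditionally,
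$$E|\hat\alpha-\alpha^\circ|^4\le K\big(Ed^4+(N_0/n)^2\big)\le Kn^{-4r}.$$
Let $\hat\alpha_j$ be the step function with these values, and set $\tilde f(x)=\sum_j\hat\alpha_j(x_j)-(J-1)\int\dot f$. Comparison with $f^*=\Pi f^*$ gives the result. ∎

Let $\tilde E$ denote expectation given $\tilde f$. Set
$$\delta=f^*-\tilde f,\qquad \Delta=\|\delta^2\|,\qquad Z=\psi(\tilde f(X),Y),\qquad W=-\psi'(\tilde f(X),Y),$$
$$\zeta=g\psi(\tilde f,\mu),\qquad \omega=-g\psi'(\tilde f,\mu).$$
The function $\zeta$ and the second moments of $Z$ and $W$ given $X$ are bounded. By (1), $\omega_0\le\omega\le\omega_1$ for known constants $0<\omega_0<\omega_1$. By (4) and Lemma 2,
$$\|\Pi(\zeta-\omega\delta)\|\le K\Delta,\qquad E\Delta^2\le Kn^{-4r}.\tag{5}$$

The next lemma provides an estimate of $\delta$ that is noisy at each point but accurate when integrated against any fixed function.

**LEMMA 3.** *Let $\varepsilon\ge0$. From $\tilde f$ and $2n$ new observations one can construct $u\in\mathscr A$ such that, with $\bar u=\tilde Eu$ and $\beta=\|\bar u-\delta\|$,*
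$$E\beta^2\le K\big(n^{-4r}+n^{-2p}e^{-c\sqrt{\varepsilon\log n}}\big),\tag{6}$$
$$\tilde E\langle\varphi,u-\bar u\rangle^2\le Kn^{\varepsilon-1}\|\varphi\|^2\quad\text{for }\varphi\in L^2,\tag{7}$$
$$\sup_x\tilde Eu^2(x)\le Kn^\varepsilon.\tag{8}$$

PROOF. Set $\rho=1-\omega_0/\omega_1$. Choose an integer $m$ with $\rho^m\le1/4$, and set $N_t=N_02^{\lfloor t/m\rfloor}$. For $s\le t$ we have $\rho^{t-s}N_t/N_s\le2^{1-(t-s)/m}$, so
$$\sum_{s=0}^t\rho^{t-s}N_s^{-a}\le KN_t^{-a}\qquad\text{for }0\le a\le1.\tag{9}$$
Start with $u_0=0$. At step $t$ take $n_t$ new observations and set
$$u_t=u_{t-1}+\frac1{\omega_1n_t}\sum_i\Pi_{N_t}(\cdot,X_i)\big(Z_i-W_iu_{t-1}(X_i)\big).\tag{10}$$
The spaces are nested, so $u_{t-1},u_t\in\mathscr A_{N_t}$. The operator $T_ta=\Pi_{N_t}((1-\omega/\omega_1)a)$ has norm at most $\rho$ on $L^2$. With $\bar u_t=\tilde Eu_t$,
$$\bar u_t=T_t\bar u_{t-1}+\omega_1^{-1}\Pi_{N_t}\zeta,\qquad u_t-\bar u_t=T_t(u_{t-1}-\bar u_{t-1})+\xi_t,\tag{11}$$
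where $\xi_t$ has mean zero given the earlier steps.

Consider first the bias. By (11),
$$\bar u_t-\delta=T_t(\bar u_{t-1}-\delta)+\omega_1^{-1}\Pi_{N_t}(\zeta-\omega\delta)+(\Pi_{N_t}\delta-\delta).\tag{12}$$
Since $\tilde f\in\mathscr A_{N_t}$, the last term equals $\Pi_{N_t}f^*-f^*$ and has norm at most $KN_t^{-p}$. By (5) and (9),
$$\|\bar u_t-\delta\|\le K\Delta+KN_t^{-p}(1+N_0^p\|\delta\|).$$
Lemma 2 now gives
$$E\|\bar u_t-\delta\|^2\le K(n^{-4r}+N_t^{-2p}).\tag{13}$$

Next, (11) gives $\|\bar u_t\|\le K$. The value of $A_j\bar u_t$ on a bin $B$ of length $1/N_t$ is the average of $(1-\omega/\omega_1)\bar u_{t-1}+\zeta/\omega_1$ over $\{x:x_j\in B\}$. Split $\bar u_{t-1}$ into $A_j\bar u_{t-1}$ and a part that does not depend on $x_j$. This yields
$$\|A_j\bar u_t\|_\infty\le\rho\|A_j\bar u_{t-1}\|_\infty+\|\bar u_{t-1}\|+K,$$
and therefore $\|\bar u_t\|_\infty\le K$ for all $t$.

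Consider now $V_t=\sup_{\|\varphi\|\le1}\tilde E\langle\varphi,u_t-\bar u_t\rangle^2$. Testing against $\Pi_{N_t}(x,\cdot)$ shows that
$$\tilde E(u_t-\bar u_t)^2(x)\le JN_tV_t.\tag{14}$$
By (10),
$$\tilde E\langle\varphi,\xi_t\rangle^2\le\frac K{n_t}\int(\Pi_{N_t}\varphi)^2\big(1+\tilde Eu_{t-1}^2\big).$$
Combining these bounds with (11), we obtain a constant $K_0$ such that
$$V_t\le(\rho^2+K_0N_t/n_t)V_{t-1}+K_0/n_t.\tag{15}$$

Choose an integer $D$ with $\rho^2+K_0/D\le\rho$. Take $n_t=DN_t$ up to the last step $T$ for which $n_1+\dots+n_T\le n$. By (9) and (15),
$$DN_T\sim n,\qquad V_T\le K/(DN_T).\tag{16}$$
If $\varepsilon=0$, then $u=u_T$ satisfies (6)–(8).

If $\varepsilon>0$, take $k=\lfloor c_1\sqrt{\varepsilon\log n}\rfloor$ further steps with $n_t=\lfloor n/k\rfloor$. In these steps $N_t\le2^kn$, so by (15)
$$V_t+n^{-1}\le Kk2^k(V_{t-1}+n^{-1}).$$
Thus both $nV_{T+k}$ and $N_{T+k}V_{T+k}$ are at most $Ke^{Kk^2}$, which is at most $Kn^\varepsilon$ if $c_1$ is small. Also $N_{T+k}\ge cn2^{k/m}$. By (13) and (14), $u=u_{T+k}$ satisfies (6)–(8). ∎

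Let $v$ be a copy of $u$ that is independent of it given $\tilde f$. For $\varphi$ depending on the data only through $\tilde f$,
$$\tilde E\langle\varphi,u-\delta\rangle^2\le K(\beta^2+n^{\varepsilon-1})\|\varphi\|^2,\tag{17}$$
$$\tilde E\Big|\int\varphi(u-\delta)(v-\delta)\Big|\le K(\beta^2+n^{\varepsilon-1/2})\|\varphi\|_\infty.\tag{18}$$
The first inequality is immediate from (7). For the second, write $u-\delta=(\bar u-\delta)+(u-\bar u)$, do the same for $v$, and expand. The two cross terms are bounded by (7). For the product of the centered terms, apply (7) given $v$ and then (8).

Below, $P_n$ denotes the average over one more independent sample.

PROOF OF THE UPPER BOUND IN THEOREM 1(i). By (4), $\theta=b_3^{-1}(EY)$, and $b_3^{-1}$ is affine. Use the sample mean. ∎

PROOF OF THE UPPER BOUNDS IN THEOREMS 1(iii) AND 2(ii). Set $\hat\theta=P_n(\tilde f+u)$. Given $\tilde f$ and $u$, its bias is $\langle g,u-\delta\rangle$ and its variance is at most $K(1+\|u\|^2)/n$. By (6), (8) and (17),
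$$E|\hat\theta-\theta|\le K\big(n^{-2r}+n^{-p}e^{-c\sqrt{\varepsilon\log n}}+n^{(\varepsilon-1)/2}\big).$$
If $p\ge1/2$, then $2r\ge1/2$; take $\varepsilon=0$. If $p<1/2$, then $2r>p$; take $0<\varepsilon<1-2p$. ∎

PROOF OF THE UPPER BOUND IN THEOREM 1(ii). Let
$$\Gamma(\eta,y)=\eta+\frac{y-b_3(\eta)}{b_3'(\eta)}=\eta+\frac{\psi(\eta,y)}{I(\eta)}$$
be the working response of the scoring method. We claim that
$$\int g\Gamma(f^*,\mu)=\theta,\qquad \Pi\big(g\Gamma'(f^*,\mu)\big)=0.\tag{19}$$
If $f$ is additive, this holds because $\Gamma(f,\mu)=f$ and $\Gamma'(f,\mu)=0$. If the family is gamma, then $I$ and $\kappa$ are constant and $\Gamma'=\kappa\psi/I$ by (2), so (19) follows from (4).

With $\Gamma$ and its derivatives evaluated at $(\tilde f(X),Y)$, set
$$\hat\theta=P_n\big[\Gamma+\tfrac12\Gamma'\,(u+v)+\tfrac12\Gamma''\,uv\big].$$
Put $\Gamma_i=g\Gamma^{(i)}(\tilde f,\mu)$. By (19) and Taylor's theorem,
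$$\theta=\int\big(\Gamma_0+\Gamma_1\delta+\tfrac12\Gamma_2\delta^2\big)+O\Big(\int|\delta|^3\Big),\qquad\|\Pi(\Gamma_1+\Gamma_2\delta)\|\le K\Delta.$$
Given $\tilde f,u,v$, the bias of $\hat\theta$ is therefore
$$\tfrac12\langle\Pi(\Gamma_1+\Gamma_2\delta),u+v-2\delta\rangle+\tfrac12\int\Gamma_2(u-\delta)(v-\delta)+O\Big(\int|\delta|^3\Big),$$
and its variance is at most $Kn^{-1}\int(1+u^2)(1+v^2)$. By Lemmas 2 and 3, (17) and (18),
$$E|\hat\theta-\theta|\le K\big(n^{-3r}+n^{-2p}e^{-c\sqrt{\varepsilon\log n}}+n^{\varepsilon-1/2}\big).\tag{20}$$
If $p\ge1/4$, then $3r\ge1/2$; take $\varepsilon=0$. If $p<1/4$, then $3r>2p$; take $0<\varepsilon<1/2-2p$. ∎

PROOF OF THE UPPER BOUND IN THEOREM 2(i). Now $\omega=I(\tilde f)$ is known. So are the bounded functions $\tilde h=G_\omega1$ and $\varphi=\tilde hI'(\tilde f)/2$, and the operator $Ha=G_\omega(\varphi a)$, which is bounded on $L^2$. Expand (4) about $\tilde f$ and take the inner product with $\tilde h$ to get
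$$\theta=\int\tilde f+\int\tilde h\zeta-\int\varphi\delta^2+O\Big(\int|\delta|^3\Big).$$
Take $\varepsilon=0$ and set
$$\hat\theta=\int\tilde f+P_n\big[Z\,(\tilde h-H(u+v))\big]+\int\varphi uv.$$
Since $\int\omega\delta\,Ha=\int\varphi\delta a$, its bias given $\tilde f,u,v$ is
$$\int\varphi(u-\delta)(v-\delta)-\langle H^*\Pi(\zeta-\omega\delta),u+v\rangle+O\Big(\int|\delta|^3\Big),$$
where $H^*$ is the adjoint. By (5) and (17), the $\tilde E$-mean of the absolute value of the middle term is at most $K\Delta(\|\delta\|+\beta+n^{-1/2})$. The conditional variance is at most $K(1+\|u+v\|^2)/n$. Hence (20) holds with $\varepsilon=0$. ∎

## 4. Proof of the lower bounds in Theorems 1 and 2.

The notation introduced up to Lemma 1 is retained; other symbols are defined afresh. The constants in this section do not depend on $M$.

In each construction $\mu$ stays in a fixed compact subset of the open interval $b_3(\mathbb R)$. Let $Y$ take only two values in $S$, one on each side of that subset (0 and 1 for a binary response). The distribution is then determined by $g$ and $\mu$, and its density is linear in $(g,g\mu)$.

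Comparing $g=1$, $f=0$ with $g=1$, $f=n^{-1/2}$ by the two point method gives $R_n\ge cn^{-1/2}$ for all the classes. It remains to treat the exponents below $1/2$, so assume that $p<1/2$. Set
$$k=2\lceil\sqrt{\log n}\,\rceil,\qquad N=\lceil n^{k/(k-1)}\rceil,\qquad\varepsilon=N^{-p}.$$
For fixed $c\in(0,1)$ and $i=1,2$,
$$c^k\varepsilon^i\ge n^{-ip}e^{-K\sqrt{\log n}},\qquad \varepsilon+N^{-1/2}=o(c^k).\tag{21}$$
A function with oscillation at most $K\varepsilon$ and Lipschitz constant at most $KN\varepsilon$ is Hölder with exponent $p$ and constant $K$.

Let $\pi_1$ and $\pi_0$ be the probability measures that put mass $2^{1-k}\binom ki$ at $i/k$ for even and for odd $i\in\{0,\dots,k\}$, respectively. Integration against $\pi_1-\pi_0$ is $2^{1-k}$ times a $k$th difference with step $1/k$. So $\pi_0$ and $\pi_1$ have the same moments of order less than $k$. Since $k!\ge(k/e)^k$,
$$\int F\,d(\pi_1-\pi_0)\ge6^{-k}\min_{[0,1]}F^{(k)}/k!\qquad\text{whenever }F^{(k)}\ge0.\tag{22}$$

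Let $\sigma>0$ be a constant. For $t\in[0,1]^N$ define
$$\tau_t(x_1)=\sigma t_i\sin(2\pi Nx_1)\quad\text{on the $i$th of the $N$ bins}.$$
This function has Lipschitz constant at most $2\pi\sigma N$ and integral zero over each bin. Under *prior* $j$, for $j=0,1$, the $t_i$ are independent with law $\pi_j$; let $E_j$ be the corresponding expectation.

**LEMMA 4.** *Suppose that the distributions $P_t\in\mathscr P$ have densities of the form $p_0(x,y)+\tau_t(x_1)p_1(x,y)$ and that under each of them $X_1$ falls in each bin with probability $1/N$. Suppose that, for numbers $\theta_n$ and $d_n>0$, with probability tending to one, $\theta(P_t)\le\theta_n$ under one prior and $\theta(P_t)\ge\theta_n+d_n$ under the other. Then $R_n(\mathscr P)\ge d_n/8$ for large $n$.*

PROOF. The assignment of observations to bins has a law that does not depend on $t$. Given the assignment, the mixture density of the sample is a product over bins. The factor for a bin with $m$ observations is the prior mean of a polynomial of degree at most $m$ in $t_i$. The two mixtures therefore agree unless some bin contains at least $k$ observations. Their total variation distance is thus at most $N\binom nkN^{-k}\le1/k!$.

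Consequently the test that compares $\hat\theta$ with $\theta_n+d_n/2$ has error probabilities summing to at least $1-o(1)$. So, under one of the priors, $\Pr(|\hat\theta-\theta|\ge d_n/2)\ge1/2-o(1)$. ∎

PROOF OF THE LOWER BOUND IN THEOREM 1(ii). The family is not normal, so $B=b_3^{-1}$ has $B''(\mu_0)\ne0$ for some $\mu_0$. Take
$$\sigma=\tfrac12,\qquad g=1+\tau_t,\qquad\mu=\mu_0+\varepsilon/g.$$
Then $(g,g\mu)$ is affine in $\tau_t$. The function $f=B(\mu)$ depends only on $x_1$, has oscillation at most $K\varepsilon$, and has Lipschitz constant at most $KN\varepsilon$. Hence $P_t\in\mathscr P_J^{\rm add}$ if $M$ is large. Moreover,
$$\theta=B(\mu_0)+\varepsilon B'(\mu_0)+\tfrac12\varepsilon^2B''(\mu_0)\int g^{-1}+O(\varepsilon^3).$$
Under either prior, $\int g^{-1}$ is a sum of $N$ independent terms bounded by $2/N$, so its variance is $O(1/N)$. By (22), applied at each $x_1$,
$$(E_1-E_0)\int g^{-1}\ge6^{-k}(2/3)^{k+1}\int_0^1(\sigma\sin2\pi Nx_1)^k\,dx_1\ge c^k.$$
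The result follows from (21) and Lemma 4. ∎

For the remaining bounds it suffices to take $J=2$. Indeed, by (4), adjoining independent uniform predictors does not change $f^*$. There are two cases.

*Case A:* $I$ is nonconstant. Set $L=I$.

*Case B:* $\kappa$ is nonconstant. Set $L=\kappa$.

At least one case applies if the family is neither normal nor gamma. This hypothesis is used only in the next lemma.

**LEMMA 5.** *There are an affine function $f^0$ on $C$, a Lipschitz function $\chi$ on $[0,1]$ with $\int\chi=0$, and a nondegenerate interval $U\subset[0,1]$ such that, with $h^0=G_{I(f^0)}1$, both*
$$\ell(x_1)=\int L(f^0(x))\chi(x_2)\,dx_2\quad\text{and}\quad e^0(x_1)=\int L(f^0(x))h^0(x)\chi(x_2)\,dx_2$$
*are bounded away from zero on $U$.*

PROOF. For any affine $f^0$,
$$\int I(f^0)h^0\,dx_2=1.\tag{23}$$
Solving (23) for the first component of $h^0$ shows that this component can be taken to be continuous. Then $\ell$ and $e^0$ are continuous.

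It suffices to find $f^0$ and a value of $x_1$ at which neither $L(f^0)$ nor $L(f^0)h^0$ is almost everywhere constant in $x_2$. For then $\ell(x_1)$ and $e^0(x_1)$ are nonzero linear functionals of $\chi$, and some $\chi$ lies in neither kernel.

Suppose first that $L/I$ is nonconstant. Take $f^0=\lambda(2x_2-1)$, with $\lambda$ so large that $L$ and $L/I$ are both nonconstant on $[-\lambda,\lambda]$. Then $h^0=1/I(f^0)$, and any $x_1$ will do.

Otherwise $L$ is a nonzero multiple of $I$, and $I$ is nonconstant. Being positive and nonconstant on $\mathbb R$, the function $1/I$ is not affine. Choose $\lambda>1$ so that it is not affine on $[1-\lambda,\lambda]$, and take $f^0=x_1+\lambda(2x_2-1)$. Then $L(f^0)$ is nonconstant in $x_2$ for every $x_1$. The mixed derivative of $1/I(f^0)$ does not vanish identically, so $1/I(f^0)$ is not additive, and it differs from $h^0$ on a set of positive measure. By (23), $I(f^0)h^0$ is therefore not almost everywhere constant in $x_2$ for some $x_1$. ∎

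Put $z(x)=\tau_t(x_1)\chi(x_2)$, so that $A_1z=A_2z=0$. Define $P_t$ by
$$\begin{aligned}&g=1+z,&&g\psi(f^0,\mu)=\varepsilon&&\text{in Case A},\\&g=1,&&g\psi(f^0,\mu)=\varepsilon-z&&\text{in Case B}.\end{aligned}$$
These equations determine $\mu$, and $(g,g\mu)$ is affine in $\tau_t$. In both cases $X_1$ and $X_2$ are each uniform. Set
$$\omega^s(x)=I(f^0(x))+sL(f^0(x))\chi(x_2),\qquad \omega(x)=\omega^{\tau_t(x_1)}(x),\qquad H(t)=\int G_\omega1.$$
Take $\sigma$ so small that, for large $n$ and $|s|\le\sigma$,
$$|z|\le\tfrac12,\qquad |b_3^{-1}(\mu)-f^0|\le1,\qquad \tfrac12I(f^0)\le\omega^s\le2I(f^0).$$

**LEMMA 6.** *If $M$ and $n$ are large, then $P_t\in\mathscr P_2$ and, uniformly in $t$,*
$$\theta(P_t)=\int f^0+\varepsilon H(t)+O(\varepsilon^2).$$

PROOF. Conditions 1–3 are clear. Set $\Psi(x,s)=g(x)\psi(f^0(x)+s,\mu(x))$. Then $A_j\Psi(\cdot,0)=\varepsilon$ for $j=1,2$. By (2), in both cases,
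$$\partial_s\Psi(x,0)=\varepsilon\kappa(f^0(x))-\omega(x).$$
Thus $R(x,s)=\Psi(x,s)-\Psi(x,0)+\omega(x)s$ satisfies $R(x,0)=0$ and $|\partial_sR|\le K(\varepsilon+|s|)$ for $|s|\le1$.

By Lemma 1, for a suitable $K_1$ and large $n$, the map $\delta\mapsto G_\omega(\varepsilon+R(\cdot,\delta))$ is a contraction of $\{\delta\in\mathscr A:\|\delta\|_\infty\le K_1\varepsilon\}$ into itself. Its fixed point satisfies $\Pi\Psi(\cdot,\delta)=0$, so $f^*=f^0+\delta$ by (4). Also $\|\delta-\varepsilon G_\omega1\|_\infty\le K\varepsilon^2$. Since the marginals are uniform, $\theta=\int f^*$, and the expansion follows.

To verify Condition 4, write $\delta=\delta_1(x_1)+\delta_2(x_2)$ with $|\delta_j|\le K\varepsilon$. For almost every $x_1$, the number $\alpha=\delta_1(x_1)$ solves
$$\varepsilon+\int_0^1\int_0^{\alpha+\delta_2(x_2)}\partial_s\Psi(x,s)\,ds\,dx_2=0.$$
For $|\alpha|\le K\varepsilon$ the left side has derivative at most $-c$ in $\alpha$. It has Lipschitz constant at most $KN\varepsilon$ in $x_1$, because $\partial_s\Psi$ has Lipschitz constant at most $KN$ in $x$. Hence $\delta_1$ has a version with Lipschitz constant at most $KN\varepsilon$. The same argument applies to $\delta_2$. Both are therefore Hölder with exponent $p$ and a bounded constant. ∎

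**LEMMA 7.** *If $\sigma$ is a sufficiently small constant, there are numbers $H_n$ and a constant $c>0$ such that, with probability tending to one, $H(t)\le H_n$ under prior 0 and $H(t)\ge H_n+c^k$ under prior 1.*

PROOF. Let $w$ range over the square integrable functions of $x_2$ with integral zero. For $|s|\le\sigma$ set
$$Q(x_1,s,w)=\max_\alpha\Big\{2\alpha-\int\omega^s(\alpha+w)^2dx_2\Big\}=\frac{(1-\int\omega^sw\,dx_2)^2}{\int\omega^s\,dx_2}-\int\omega^sw^2\,dx_2,$$
and set $F_t(w)=\int_0^1Q(x_1,\tau_t(x_1),w)\,dx_1$. By Lemma 1, $H(t)=\max_wF_t(w)$.

As a function of $w$, $Q$ is a quadratic polynomial whose quadratic part is
$$-\min_\alpha\int\omega^s(\alpha+w)^2dx_2\le-c\|w\|^2.$$
Its gradient in $w$, and the derivative of that gradient in $s$, have norm at most $K(1+\|w\|)$. These constants do not depend on $\sigma$. Let $w^0$ maximize $F_t$ for $t=0$, and let $\bar w$ maximize $E_0F_t$. The gradient of $E_0F_t$ at $w^0$ is $O(\sigma)$, so strong concavity gives $\|\bar w-w^0\|\le K\sigma$. Strong concavity also gives
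$$F_t(\bar w)\le H(t)\le F_t(\bar w)+K\|\nabla F_t(\bar w)\|^2.$$

Under either prior, $F_t(\bar w)$ and $\nabla F_t(\bar w)$ are sums of $N$ independent terms of size at most $K/N$. Moreover $E_0\nabla F_t(\bar w)=0$. Hence
$$\begin{aligned}H(t)&\le E_0F_t(\bar w)+O_{\rm pr}(N^{-1/2})&&\text{under prior 0},\\H(t)&\ge E_1F_t(\bar w)-O_{\rm pr}(N^{-1/2})&&\text{under prior 1}.\end{aligned}$$
By (21), it remains to show that $(E_1-E_0)F_t(\bar w)\ge c^k$.

Define the following functions of $x_1$:
$$D=\int I(f^0)\,dx_2,\qquad\alpha_w=\frac{1-\int I(f^0)w\,dx_2}D,\qquad e_w=\int L(f^0)\chi\,(\alpha_w+w)\,dx_2.$$
Since $h^0=\alpha_{w^0}+w^0$, we have $e_{w^0}=e^0$ and $\|e_{\bar w}-e^0\|_\infty\le K\sigma$. By Lemma 5, $\sigma$ can be fixed so that $|\ell|$ and $|e_{\bar w}|$ are bounded away from zero on $U$, uniformly in $n$.

Now $\int\omega^s\,dx_2=D+s\ell$ and $\int\omega^s(\alpha_w+w)\,dx_2=1+se_w$. Completing the square about $\alpha_w$ gives
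$$Q(x_1,s,w)=2\alpha_w-\int\omega^s(\alpha_w+w)^2dx_2+\frac{s^2e_w^2}{D+s\ell}.$$
The first two terms are affine in $s$. Since $k\ge4$ is even,
$$\frac1{k!}\,\partial_s^kQ=\frac{e_w^2D^2\ell^{k-2}}{(D+s\ell)^{k+1}}\ge0.$$
Apply (22) at each $x_1$ and discard the nonnegative contribution from outside $U$:
$$(E_1-E_0)F_t(\bar w)\ge6^{-k}\int_U\frac{e_{\bar w}^2D^2\ell^{k-2}(\sigma\sin2\pi Nx_1)^k}{(2D)^{k+1}}\,dx_1.$$
For large $n$, $|\sin2\pi Nx_1|\ge1/2$ on at least half of $U$. The right side is therefore at least $c^k$. ∎

PROOF OF THE LOWER BOUNDS IN THEOREMS 1(iii) AND 2(ii). By Lemmas 6 and 7 and (21), Lemma 4 applies with $d_n=c^k\varepsilon/2$. Hence $R_n\ge n^{-p}e^{-K\sqrt{\log n}}$. In Case B all the distributions have $g=1$, so the bound also holds for $\mathscr P_J^{\rm unif}$. ∎

## 5. Proof of Theorem 3.

Return to the notation of Section 3, with $1/2<p\le1$, and fix the distribution. Divide the sample into two halves. From disjoint parts of the first half, each of size proportional to $n$, construct $\tilde f$ and two further functions $u$ and $\hat h$.

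For $u$, run (10) up to step $T$ with $D=\lceil\log n\rceil$. By (13), (14) and (16),
$$E\beta^2=o(n^{-1}),\qquad V_T\le K/n,\qquad\sup_x\tilde Eu^2(x)\le K,\qquad E\|u-\delta\|^2\to0.\tag{24}$$

For $\hat h$, run the same recursion with each $Z_i$ replaced by 1, and thus with $\zeta$ replaced by $g$. The variance bounds are unchanged, so $\tilde E\|\hat h-\tilde E\hat h\|^2\le K/D$. Put $\omega^*=-g\psi'(f^*,\mu)$. By (3), $h=G_{\omega^*}g$. Since $h$ is bounded and $|\omega-\omega^*|\le K|\delta|$, we have $\|\Pi(g-\omega h)\|\le K\|\delta\|$. The analogue of (12) then gives
$$\|\tilde E\hat h-h\|\le\rho^T\|h\|+K\|\delta\|+K\|\Pi_{N_0}h-h\|.$$
Consequently
$$E\|\hat h-h\|^2\to0,\qquad\|\Pi(g-\omega\hat h)\|=o_{\rm pr}(1).\tag{25}$$

Define two functions of an observation by
$$\hat\phi=\tilde f+u+\hat h\,(Z-Wu),\qquad\phi=f^*+h\psi(f^*,Y).$$
By (4), $\int\phi\,dP=\theta$. Direct calculation gives
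$$\int\hat\phi\,dP-\theta=\langle\Pi(g-\omega\hat h),u-\delta\rangle+\langle\hat h,\Pi(\zeta-\omega\delta)\rangle.$$
Given $\tilde f$, the functions $u$ and $\hat h$ are independent, so the first term is $o_{\rm pr}(n^{-1/2})$ by (24) and (25). By (5), the second is $O_{\rm pr}(n^{-2r})=o_{\rm pr}(n^{-1/2})$. The same independence, with (24) and (25), gives
$$\int(\hat\phi-\phi)^2dP\le K\Big(\|u-\delta\|^2+\Delta^2+\int(\hat h-h)^2(1+u^2)\Big)=o_{\rm pr}(1).$$
By Chebyshev's inequality, the averages of $\hat\phi$ and $\phi$ over the second half of the sample differ by $o_{\rm pr}(n^{-1/2})$. Interchange the roles of the two halves, and let $\hat\theta$ be the mean of the two resulting averages of $\hat\phi$, weighted by the sizes of the halves. This estimate has the required expansion. ∎

## REFERENCES

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

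Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Horowitz, J. L. and Mammen, E. (2004). Nonparametric estimation of an additive model with a link function. *Ann. Statist.* **32** 2412–2443.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14** (2) 3–86.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

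Liu, R., Yang, L. and Härdle, W. K. (2013). Oracally efficient two-step estimation of generalized additive model. *J. Amer. Statist. Assoc.* **108** 619–631.

Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* **10** 65–80.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* **62** 1349–1382.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Park (2026). Work on the expected conditional covariance under a rough design density, as cited in Section 1.1.2 of arXiv:2612.45279.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3** 1305–1321.

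Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Ann. Statist.* **14** 590–606.

van der Laan, L., Bibaut, A., Kallus, N. and Luedtke, A. (2025). Automatic debiased machine learning for functionals of nonparametric M-estimands. arXiv:2501.11868.

Zhang, T. and Simon, N. (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *Ann. Statist.* **50** 2848–2871.
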